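# Sharp Probabilistic Robustness for Linear Systems via Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller can be made robust by treating model error as white multiplicative noise and designing for mean-square stability. Actual errors are constant or correlated in time, so the noise variance has to be inflated. We determine by how much. Consider a discrete-time system with $n$ states whose dynamics are scaled by $\sqrt{1+\eta}$ during design. Inflation by $(1+o(1))\sqrt n/\eta$ ensures stability with high probability under constant, zero-mean Gaussian errors of any covariance that are independent of the design. Every smaller leading constant fails on some systems. For stationary Gaussian errors with a white component, the noise margin of the resulting Riccati gain is within a factor $O(n^{1/4})$ of that of any linear time-invariant controller held to a slightly faster decay rate. The implied constant depends only on this slack and on the weight of the white component. If consecutive errors are also correlated, finding a static gain that improves the exponent $1/4$ is NP-hard.

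## 1. Introduction

Uncertainty in a learned model is usually described by a covariance. A convenient way to use this description in design is to pretend that the error is redrawn independently at every time step. Stability analysis and optimal control then reduce to generalized Lyapunov and Riccati equations. Actual errors persist over time, and in that case the second-moment equations no longer close [3].

Bernstein [5], in continuous time, and Gravell, Mohajerin Esfahani and Summers [14], in discrete time, showed that this substitution can be made safe. By [14, Theorem 4.1], mean-square stability of an auxiliary system with dynamics scaled by $\sqrt{1+\eta}$ implies stability on a box of constant perturbations. For that box to contain a typical Gaussian error with $p$ parameters, the variance must be inflated by a factor of order at least $p/\eta$. With $n$ states, $p$ can exceed $n^2$. In learning-based control the inflation factor has been left as a tuning parameter [15].

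This leads to the **central question** of the paper:

*How much inflation makes a white-noise design safe against random errors that are not white, and how much robustness does such a design give up relative to the best controller?*

Several lines of work are related. The scenario approach [11] and safe approximations of chance constraints [4] enforce a Lyapunov inequality with high probability, but do not compare with controllers that lack a shared Lyapunov function. For worst-case switching, quadratic Lyapunov functions lose at most a factor $\sqrt n$ in growth rate [2, 7]. For centered random matrices with independent entries and well-spread variances, the spectral radius is asymptotically bounded by its mean-square prediction [1, 17, 18]. As we show, this fails by a power of $n$ for general covariances. Finally, several constrained feedback design problems are known to be NP-hard [8].

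Our contributions are as follows.

- We construct a shared Lyapunov function from the two generalized Gramians of the auxiliary system. It shows that inflation $(1+o(1))\sqrt n/\eta$ suffices for constant Gaussian errors, whatever the number and form of the uncertainty directions (Theorem 3.3, Corollary 3.4). The leading constant is sharp (Proposition 3.1).
- We compare the growth rates under white and colored Gaussian noise in both directions. The converse direction assumes that the colored noise has a white component (Theorem 4.1).
- Under that assumption, and with a fixed slack in the decay rate, the Riccati design is within $O(n^{1/4})$ of the largest noise margin of any linear time-invariant (LTI) controller (Theorem 5.1).
- If the lag-one correlation is also nonzero, $1/4$ is the exact exponent of polynomial-time approximability for static gains, unless P = NP (Theorem 6.1).

Section 2 sets up the problem. Sections 3 and 4 treat constant and colored errors, Section 5 gives the design algorithm, Section 6 proves hardness, and Section 7 concludes.

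## 2. Problem formulation

We study the system

$$x_{t+1}=\Big(A+\sum_{i=1}^p\mu_{ti}A_i\Big)x_t+\Big(B+\sum_{i=1}^p\mu_{ti}B_i\Big)u_t, \tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and uncertain parameters $\mu_t\in\mathbb R^p$. The directions $(A_i,B_i)$ are arbitrary. Every zero-mean Gaussian error in $(A,B)$ can be written in this form with independent standard parameters, by factoring its covariance. Probabilities are taken with the design fixed, as for a prior, a posterior given the design data, or a population of plants.

A static gain $u_t=Kx_t$ gives the closed loop

$$x_{t+1}=F(\mu_t)x_t,\qquad F(\mu)=F_0+\sum_{i=1}^p\mu_iF_i, \tag{2}$$

where $F_0=A+BK$ and $F_i=A_i+B_iK$. A finite-dimensional LTI controller also gives a loop of the form (2), once its state is appended to $x_t$. In Sections 3 and 4, $n$ is the dimension of (2).

We write $|x|$ for the Euclidean norm, $|x|_P^2=x^*Px$, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\rho$ for the spectral radius.

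Let $\omega_t$ be independent standard Gaussian vectors. The *auxiliary system* with scaling $\lambda>0$ and variance $\alpha$ is

$$x_{t+1}=\sqrt\lambda\,F(\sqrt\alpha\,\omega_t)\,x_t. \tag{3}$$

Define on symmetric matrices the operator

$$\mathcal L_\alpha(P)=F_0^\top PF_0+\alpha\sum_{i=1}^pF_i^\top PF_i .$$

Let $\mathcal L_\alpha^*$ be its adjoint and $\rho_{\rm ms}(\alpha)$ its spectral radius. The following facts are standard; see [10, Chapter 9] and [3, Theorem 2.3].

**Lemma 2.1.** *The following are equivalent:*

1. *The system (3) is mean-square stable.*
2. *$\lambda\rho_{\rm ms}(\alpha)<1$.*
3. *$P\succ\lambda\mathcal L_\alpha(P)$ for some $P\succ0$.*
4. *$\Sigma\succ\lambda\mathcal L_\alpha^*(\Sigma)$ for some $\Sigma\succ0$.*

*Moreover, there is always a nonzero $P\succeq0$ with $\mathcal L_\alpha(P)=\rho_{\rm ms}(\alpha)P$.*

By *colored noise* of amplitude $s$ we mean $\mu_t=s\gamma_t$, where the coordinates of $\gamma$ are independent copies of a centered stationary Gaussian sequence of unit variance. White noise and constant errors are the two extreme cases.

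**Definition 2.2 (Noise margin).** Let $\Phi_t(\mu)=F(\mu_{t-1})\cdots F(\mu_0)$. The *growth factor* at amplitude $s$ is

$$g(s)=\exp\Big(\lim_{t\to\infty}\frac1t\,\mathbb E\log\|\Phi_t(s\gamma)\|^2\Big).$$

The *margin* of a controller $\mathcal K$ at decay level $\lambda\ge1$ is

$$\sigma_\lambda(\mathcal K)=\sup\{\sigma\ge0:\ \lambda g(s)<1\text{ for all }s\in[0,\sigma]\},$$

with $\sup\emptyset=0$.

The limit exists in $[-\infty,\infty)$ by subadditivity. For ergodic noise, $\|\Phi_t\|^{2/t}\to g(s)$ almost surely [12], so $g(s)<1$ means almost sure exponential stability. In general, $g(s)$ is the geometric mean of this random limit.

The converse and hardness results use the following condition.

**Assumption W.** For some $w\in(0,1]$ we have $\gamma_t=\sqrt w\,\omega_t+\xi_t$, where $\xi$ is a centered Gaussian process independent of $\omega$.

This holds whenever the spectral density is bounded away from zero. For a first-order autoregression with coefficient $a$, one can take $w=(1-|a|)/(1+|a|)$. It also holds for a constant error plus white noise.

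### 2.1 Geometric means and Gaussian estimates

The geometric mean $U_0\#U_1$ of positive definite matrices is the unique $U\succ0$ with $UU_0^{-1}U=U_1$ [6, Chapter 4]. It respects direct sums, and $(aU_0)\#(bU_1)=\sqrt{ab}\,(U_0\#U_1)$ for $a,b>0$. We also use the fact that the logarithm of the norm of a matrix polynomial in one complex variable is subharmonic or identically $-\infty$.

**Lemma 2.3** ([9, Theorem 5.5], [23, Theorem 4.1.1]). *Let $\omega$ be a standard Gaussian vector.*

*(a) If $f$ is 1-Lipschitz, then $\mathbb E e^{\theta(f(\omega)-\mathbb Ef(\omega))}\le e^{\theta^2/2}$ for all real $\theta$. Hence $\mathbb P(f\ge\mathbb Ef+s)\le e^{-s^2/2}$ for $s\ge0$, and $k$ such functions satisfy $\mathbb E\max_jf_j\le\max_j\mathbb Ef_j+\sqrt{2\log k}$.*

*(b) If $Z_i\in\mathbb R^{n\times n}$ satisfy $\sum Z_i^\top Z_i\preceq vI$ and $\sum Z_iZ_i^\top\preceq vI$, then $\mathbb E\|\sum\omega_iZ_i\|\le\sqrt{2v\log(2n)}$.*

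**Lemma 2.4.** *Let $\omega,\omega'$ be independent standard Gaussian vectors, and let $\omega^{\mathbb C}=\omega+\mathrm i\omega'$.*

*(a) For a real matrix $L\ne0$ and a real vector $c$, $\ \mathbb E\log\big(1+\|L\|_F/|c+L\omega|\big)\le2$.*

*(b) For complex $L$ and $c$, $\ \mathbb E\log|c+L\omega^{\mathbb C}|^2\ge\log\max\{|c|^2,\|L\|_F^2\}$.*

*Proof.* We may assume $L\neq0$. After a singular value decomposition and a rotation of $\omega$,

$$|c+L\omega|^2\ge\|L\|_F^2\sum_jq_j|c_j+\omega_j|^2$$

for some scalars $c_j$ and a probability vector $q$. Each $|c_j+\omega_j|$ stochastically dominates $|\omega_j|$. The same statements hold in the complex case.

For (a), use $\log(1+x)\le\sqrt x$ and the convexity of $y^{-1/4}$. The expectation is then at most $\mathbb E|\omega_1|^{-1/2}<2$.

For (b), concavity of the logarithm and $\mathbb E\log|\omega_1^{\mathbb C}|^2=\log2-0.577\ldots>0$ give the bound $\log\|L\|_F^2$. Averaging the subharmonic function $\log|c+\zeta L\omega^{\mathbb C}|^2$ over $|\zeta|=1$ gives the bound $\log|c|^2$. ∎

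## 3. Robustness via a balanced Lyapunov function

Suppose the error is a constant $\mu\sim\mathcal N(0,\sigma^2I)$, and all we know is that (3) is mean-square stable with $\lambda=1+\eta$. We call $\alpha/\sigma^2$ the *inflation factor*.

### 3.1 Star network

An explicit example shows how much inflation may be needed.

**Proposition 3.1.** *Fix $\alpha,\eta>0$ and $c>1$, and define $\sigma$ by $\alpha/\sigma^2=c^{-2}\sqrt n/\eta$. For each $n\ge2$ there is a closed loop with $(1+\eta)\rho_{\rm ms}(\alpha)<1$, such that $\mathbb P(\rho(F(\mu))>1)\to1$ as $n\to\infty$.*

*Proof.* Choose $\tau\in(0,1)$ with $\tau(1+c\eta)>1+\eta$. Set $p=n-1$, $a=\tau/(1+\eta)$, $b=a\sqrt\eta$, and

$$F_0=aI,\qquad F_i=\frac{b}{\sqrt\alpha\,p^{1/4}}\,(e_ie_n^\top+e_ne_i^\top).$$

The matrix $P=\operatorname{diag}(1,\dots,1,\sqrt p)$ satisfies

$$(1+\eta)\mathcal L_\alpha(P)=(1+\eta)(a^2+b^2)P=\tau^2P\prec P,$$

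so Lemma 2.1 applies. Since $|\mu|/(\sigma\sqrt p)\to1$ in probability,

$$\rho(F(\mu))=a+\frac{b|\mu|}{\sqrt\alpha\,p^{1/4}}\ \longrightarrow\ \frac{\tau(1+c\eta)}{1+\eta}>1$$

in probability. ∎

A signal leaves the hub and returns through the same parameter. Under white noise the $p$ returning contributions have random signs, whereas under a constant error they add up.

### 3.2 General case

The star network turns out to be the worst case. To prove this, we interpolate between the two inequalities in Lemma 2.1. Each of them says that a tuple of matrices is similar to a column or row contraction (see [22]). Interpolation between rows and columns is the idea behind Pisier's operator Hilbert space [21]. The form we need has a short direct proof.

**Lemma 3.2.** *Let $M_1,\dots,M_p\in\mathbb R^{n\times n}$ and $U_0,U_1,V_0,V_1\succ0$ satisfy*

$$\sum_iM_i^\top V_0M_i\preceq U_0,\qquad\sum_iM_iU_1^{-1}M_i^\top\preceq V_1^{-1}.$$

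*Put $Z_i=(V_0\#V_1)^{1/2}M_i(U_0\#U_1)^{-1/2}$ and $Z(\mu)=\sum_i\mu_iZ_i$. Then*

$$\|Z(\mu)\|\le|\mu|,\qquad\Big\|\sum_iZ_i^\top Z_i\Big\|_F^2\le n,\qquad\Big\|\sum_iZ_iZ_i^\top\Big\|_F^2\le n. \tag{4}$$

*Proof.* Write $U=U_0\#U_1$ and $V=V_0\#V_1$. Define $D,G\succ0$ by $D^2=U^{-1/2}U_0U^{-1/2}$ and $G^2=V^{-1/2}V_0V^{-1/2}$. By the definition of the geometric mean,

$$U^{-1/2}U_1U^{-1/2}=D^{-2},\qquad V^{-1/2}V_1V^{-1/2}=G^{-2}.$$

With $X_i=GZ_iD^{-1}$ and $Y_i=G^{-1}Z_iD$, the hypotheses become

$$\sum_iX_i^\top X_i\preceq I,\qquad\sum_iY_iY_i^\top\preceq I .$$

Taking traces gives $\sum\|X_i\|_F^2\le n$ and $\sum\|Y_i\|_F^2\le n$.

If a symmetric matrix $H$ is similar to $\tilde H$, then

$$\|H\|_F^2=\operatorname{tr}\tilde H^2\le\|\tilde H\|_F^2,\qquad\|H\|=\rho(\tilde H)\le\|\tilde H\|.$$

Now

$$D^{-1}\Big(\sum_iZ_i^\top Z_i\Big)D=\sum_iX_i^\top Y_i,\qquad G^{-1}\Big(\sum_iZ_iZ_i^\top\Big)G=\sum_iY_iX_i^\top .$$

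Each right-hand side is a block row of spectral norm at most $1$ times a block column of Frobenius norm at most $\sqrt n$. This proves the last two bounds.

Finally, $Z(\mu)^\top Z(\mu)$ is similar to $(\sum\mu_iX_i)^\top(\sum\mu_iY_i)$. Both factors have norm at most $|\mu|$ by Cauchy–Schwarz. ∎

Suppose (3) is mean-square stable with $\alpha>0$, and take $P,\Sigma$ as in items 3 and 4 of Lemma 2.1. Define

$$W=P-\lambda F_0^\top PF_0,\qquad W'=\Sigma-\lambda F_0\Sigma F_0^\top,$$

$$S=P\#\Sigma^{-1},\qquad U=W\#\Sigma^{-1},\qquad V=P\#(W')^{-1},$$

and the seminorm

$$N(\mu)=\sqrt{\lambda\alpha}\,\Big\|V^{1/2}\Big(\sum_i\mu_iF_i\Big)U^{-1/2}\Big\|.$$

In coordinates where $P=\Sigma$, the matrix $S$ is the identity. These are the balanced coordinates of model reduction, whose contractivity in the noiseless case goes back to Pernebo and Silverman [20].

**Theorem 3.3.** *Suppose (3) is mean-square stable with $\alpha>0$. Then:*

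*(a) For every $\mu\in\mathbb R^p$, we have $N(\mu)\le|\mu|$ and*

$$F(\mu)^\top SF(\mu)\preceq\frac{1+N(\mu)^2/\alpha}{\lambda}\,S. \tag{5}$$

*(b) If $\gamma$ has independent, centered, unit-variance entries with fourth moments at most $\beta$, where $\beta\ge3$, then $\mathbb EN(\gamma)^4\le\beta n$.*

*(c) If $\gamma$ is standard Gaussian, then*

$$\mathbb EN(\gamma)\le\nu_n:=\min\Big\{(3n)^{1/4},\ n^{1/4}+7n^{1/6}\sqrt{\log(3n)}\Big\}.$$

*Proof.* Apply Lemma 3.2 with $M_i=\sqrt{\lambda\alpha}\,F_i$ and

$$(U_0,U_1,V_0,V_1)=(W,\ \Sigma^{-1},\ P,\ (W')^{-1}).$$

Then $N(\mu)=\|Z(\mu)\|$, and (4) holds. Write $H=\sum Z_i^\top Z_i$ and $H'=\sum Z_iZ_i^\top$.

(a) Let $T=\sqrt\lambda F_0$ and $\theta>0$. For all $x,v$,

$$|Tx+v|_P^2\le(1+\theta)\big(|Tx|_P^2+\theta^{-1}|v|_P^2\big),$$

and the same holds with $(T^\top,\Sigma)$ in place of $(T,P)$. With $M=\begin{bmatrix}T&I\\ I&0\end{bmatrix}$, these two inequalities read

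$$M^\top\Big(\frac P{1+\theta}\oplus W\Big)M\preceq P\oplus\frac P\theta,\qquad M\Big(\frac\Sigma{1+\theta}\oplus W'\Big)M^\top\preceq\Sigma\oplus\frac\Sigma\theta .$$

Apply the first bound in (4) to the single matrix $M$. This gives

$$\frac{|Tx+v|_S^2}{\sqrt{1+\theta}}+\sqrt\theta\,|x|_U^2\le\sqrt{1+\theta}\,|x|_S^2+\frac{|v|_V^2}{\sqrt\theta}.$$

Take $v=\sqrt\lambda\sum_i\mu_iF_ix$ and any $\theta>N(\mu)^2/\alpha$. Then $|v|_V^2\le\theta|x|_U^2$, so $\lambda|F(\mu)x|_S^2\le(1+\theta)|x|_S^2$. Letting $\theta$ decrease to $N(\mu)^2/\alpha$ proves (5).

(b) Write $Z=Z(\gamma)$. Expanding the fourth moments gives

$$\mathbb E\operatorname{tr}\big[(Z^\top Z)^2\big]=\|H\|_F^2+\|H'\|_F^2+\sum_{i,j}\operatorname{tr}\big[(Z_i^\top Z_j)^2\big]+\sum_i(\mathbb E\gamma_i^4-3)\|Z_i^\top Z_i\|_F^2 .$$

The third term is at most $\sum_{i,j}\|Z_i^\top Z_j\|_F^2=\|H'\|_F^2$. The fourth is at most $(\beta-3)\|H\|_F^2$. The claim follows from (4) and $\|Z\|^4\le\operatorname{tr}[(Z^\top Z)^2]$.

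(c) The first bound follows from (b). It is the smaller one when $n=1$, so let $n\ge2$ and put $k=n^{1/3}$.

Let $\Pi$ and $\Pi'$ be the spectral projectors of $H$ and $H'$ for eigenvalues greater than $k$. By (4), their ranks are at most $n/k^2=k$. Split $Z=Z^{\rm d}+Z^{\rm o}$, where

$$Z^{\rm d}=\Pi'Z\Pi+(I-\Pi')Z(I-\Pi),\qquad Z^{\rm o}=(I-\Pi')Z\Pi+\Pi'Z(I-\Pi).$$

The first bound in (4) gives $\sum_i(u^\top Z_iv)^2\le1$ for unit vectors $u,v$. Hence $\sum_iZ_i^\top\Pi'Z_i\preceq kI$. Also $(I-\Pi)H(I-\Pi)\preceq kI$. Together with their counterparts for the transposes, these bounds show that Lemma 2.3(b) applies to $Z^{\rm d}$ with $v=k$. Thus

$$\mathbb E\|Z^{\rm d}\|\le n^{1/6}\sqrt{2\log(2n)}.$$

The two blocks of $Z^{\rm o}$ have orthogonal domains and orthogonal ranges, so

$$\|Z^{\rm o}\|\le\max\{\|Z\Pi\|,\|Z^\top\Pi'\|\}.$$

Choose $1/n$-nets of the unit spheres in the ranges of $\Pi$ and $\Pi'$, each with at most $(3n)^k$ points. For a unit vector $v$, the functions $|Zv|$ and $|Z^\top v|$ are 1-Lipschitz in $\gamma$ and have means at most $n^{1/4}$, by (4). Lemma 2.3(a) gives

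$$\mathbb E\|Z^{\rm o}\|\le\frac n{n-1}\Big(n^{1/4}+2n^{1/6}\sqrt{\log(3n)}\Big)\le n^{1/4}+5n^{1/6}\sqrt{\log(3n)}.$$

Adding the two estimates proves (c). ∎

**Corollary 3.4.** *Let $\alpha,\eta>0$ and suppose $(1+\eta)\rho_{\rm ms}(\alpha)<1$. Then $x^\top Sx$ is a shared Lyapunov function on the convex set*

$$\mathcal A=\{\mu:\ N(\mu)^2<\alpha\eta\}.$$

*For $\varepsilon\in(0,1)$, a Gaussian error $\mu\sim\mathcal N(0,\sigma^2I)$ lies in $\mathcal A$ with probability at least $1-\varepsilon$ whenever*

$$\frac\alpha{\sigma^2}\ge\frac1\eta\Big(\nu_n+\sqrt{2\log(1/\varepsilon)}\Big)^2. \tag{6}$$

*For $\mu=\sigma\gamma$ with $\gamma$ as in Theorem 3.3(b), the condition $\alpha/\sigma^2\ge\sqrt{\beta n/\varepsilon}\,/\eta$ suffices.*

*Proof.* The first claim is (5). Since $N$ is 1-Lipschitz, the second follows from Lemma 2.3(a). The third follows from Markov's inequality. ∎

If $\log(1/\varepsilon)=o(\sqrt n)$, the right side of (6) is $(1+o(1))\sqrt n/\eta$. This matches Proposition 3.1.

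**Remark 3.5.** Corollary 3.4 contains [14, Theorem 4.1]. In the notation of that theorem, take $\eta=\sum\eta_i$, $\alpha=1$ and $F_i=\sqrt{\eta_i}A_i$. Its box then lies in the ball $|\mu|^2<\eta$, which lies in $\mathcal A$.

**Remark 3.6.** The matrix $P$ alone would not give this result. In the star network, the vector $x=(\mu/|\mu|,0)$ has $|x|_P=1$ and $|F(\mu)x|_P^2=a^2+b^2|\mu|^2/\alpha$. Using that $P$ as the shared Lyapunov matrix therefore requires inflation of order $n$.

## 4. Robustness to colored noise via auxiliary systems

We now show that the auxiliary system controls the growth factor from both sides. Real noise can have a stabilizing effect, so the converse passes through complex noise. It uses the subharmonicity method of Herman [19] and the classical Bernstein ellipse argument.

**Theorem 4.1.** *Consider any closed loop (2) under colored noise.*

*(a) For all $\alpha>0$ and $s\ge0$,*

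$$g(s)\le\Big(1+\sqrt{3n}\,\frac{s^2}\alpha\Big)\rho_{\rm ms}(\alpha).$$

*(b) Under Assumption W, for all $\sigma>0$ and $\eta\in(0,1]$,*

$$\rho_{\rm ms}\Big(\frac{w\eta^3\sigma^2}{16}\Big)\le(1+\eta)\Big(1+\frac\eta2\Big)\sup_{0\le s\le\sigma}g(s).$$

*Proof.* (a) Take any $\lambda>0$ with $\lambda\rho_{\rm ms}(\alpha)<1$, and multiply the inequalities (5) along a trajectory. Jensen's inequality and Theorem 3.3(b) give

$$\log(\lambda g(s))\le\mathbb E\log\big(1+s^2N(\gamma_0)^2/\alpha\big)\le\log\big(1+\sqrt{3n}\,s^2/\alpha\big).$$

Now let $\lambda$ increase to $1/\rho_{\rm ms}(\alpha)$.

(b) Denote the supremum by $\bar g$. Let $\gamma'$ be an independent copy of $\gamma$, and write

$$\gamma^{\mathbb C}=\gamma+\mathrm i\gamma'=\sqrt w\,\omega^{\mathbb C}+\xi^{\mathbb C}.$$

*Step 1: from real to complex noise.* Put $\zeta_0=(1+\eta)^{-1/2}$ and $b=\sigma(\zeta_0^{-1}-\zeta_0)/2$, so that $b^2\ge\sigma^2\eta^2/8$. Define

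$$\mu(\zeta)=b\,\frac{\zeta+\zeta^{-1}}{\zeta_0+\zeta_0^{-1}}\,\gamma+\sigma\,\frac{\zeta-\zeta^{-1}}{2\mathrm i}\,\gamma'.$$

Then $\mu(\zeta_0)=b\gamma^{\mathbb C}$. On the unit circle both coefficients are real, and their squares sum to at most $\sigma^2$. There $\mu(\zeta)$ has the law of $s(\zeta)\gamma$ for some $s(\zeta)\in[0,\sigma]$.

The matrix $\zeta^t\Phi_t(\mu(\zeta))$ is a polynomial in $\zeta$. Let $\mathfrak p$ be the Poisson probability measure on the unit circle for the point $\zeta_0$. Subharmonicity and Fubini's theorem give

$$\frac1t\mathbb E\log\|\Phi_t(b\gamma^{\mathbb C})\|^2\le\log(1+\eta)+\int\frac1t\mathbb E\log\|\Phi_t(s(\zeta)\gamma)\|^2\,d\mathfrak p(\zeta).$$

By submultiplicativity, the integrand is bounded above uniformly in $t$ and $\zeta$. By the reverse Fatou lemma, the upper limit of the left side is at most $\log((1+\eta)\bar g)$.

*Step 2: from colored to white noise.* The function

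$$\zeta\mapsto\log\|\Phi_t(b\sqrt w\,\omega^{\mathbb C}+\zeta b\,\xi^{\mathbb C})\|^2$$

is subharmonic. Its value has the same law at every point of the unit circle, because $\xi^{\mathbb C}$ is invariant under a common phase rotation. Therefore

$$\mathbb E\log\|\Phi_t(b\sqrt w\,\omega^{\mathbb C})\|^2\le\mathbb E\log\|\Phi_t(b\gamma^{\mathbb C})\|^2.$$

*Step 3: from logarithms to second moments.* Let $\alpha=w\eta^3\sigma^2/16$, which is at most $(\eta/2)wb^2$. We may assume $\rho_{\rm ms}(\alpha)>0$. Take the eigenmatrix $P\succeq0$ from Lemma 2.1. For every complex $x$,

$$\rho_{\rm ms}(\alpha)|x|_P^2=|F_0x|_P^2+\alpha\sum_i|F_ix|_P^2\le\Big(1+\frac\eta2\Big)\max\Big\{|F_0x|_P^2,\ wb^2\sum_i|F_ix|_P^2\Big\}.$$

Run $x_{t+1}=F(b\sqrt w\,\omega_t^{\mathbb C})x_t$ from a state with $|x_0|_P>0$. Lemma 2.4(b), applied conditionally on $x_t$, gives

$$\mathbb E\log|x_{t+1}|_P^2\ge\mathbb E\log|x_t|_P^2+\log\frac{\rho_{\rm ms}(\alpha)}{1+\eta/2}.$$

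Iterating and comparing with Steps 1 and 2 yields $\rho_{\rm ms}(\alpha)/(1+\eta/2)\le(1+\eta)\bar g$. ∎

**Remark 4.2.** No such converse holds for purely constant errors. The matrix

$$F(\mu)=\begin{bmatrix}0&\mu_1&0\\ \mu_2&0&\mu_1\\ 0&-\mu_2&0\end{bmatrix}$$

is always nilpotent, so $g\equiv0$ for constant errors. Yet $\mathcal L_\alpha(P)=\sqrt2\,\alpha P$ for $P=\operatorname{diag}(1,\sqrt2,1)$.

## 5. Robust control design algorithm

Fix $Q,R\succ0$ and $\eta\in(0,1]$. Put $(A_0,B_0)=(A,B)$, $c_0=1+\eta$, and $c_i=(1+\eta)\alpha$ for $i\ge1$. With sums over $0\le i\le p$, the generalized Riccati equation of the auxiliary system is

$$\begin{aligned}P&=Q+K^\top RK+\sum_ic_i(A_i+B_iK)^\top P(A_i+B_iK),\\ K&=-\Big(R+\sum_ic_iB_i^\top PB_i\Big)^{-1}\sum_ic_iB_i^\top PA_i .\end{aligned} \tag{7}$$

It has a solution $P\succ0$ exactly when some LTI controller achieves $(1+\eta)\rho_{\rm ms}(\alpha)<1$. Indeed, the gain in (7) achieves this by Lemma 2.1. Conversely, given such a controller, the signals $(1+\eta)^{t/2}(x_t,u_t)$ form a causally controlled trajectory of the scaled plant with finite expected quadratic cost. Value iteration from zero is then nondecreasing and bounded, so it converges to a solution $P\succeq Q$.

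In particular, solvability is preserved when $\alpha$ decreases. Let $\alpha^*$ be the supremum of the solvable values, or zero if there are none. The following procedure is a variant of [14, Algorithm 2] in which the scaling is held fixed.

> **Algorithm 1: Probabilistically robust design**
>
> **Input:** the matrices in (1), weights $Q,R\succ0$, slack $\eta\in(0,1]$ and risk level $\varepsilon\in(0,1)$.
>
> 1. Use bisection to find $\alpha\ge\alpha^*/2$ for which (7) has a solution $P\succ0$.
> 2. Return the gain $K$ from (7) and the amplitudes
> $$\sigma_{\rm const}=\frac{\sqrt{\alpha\eta}}{\nu_n+\sqrt{2\log(1/\varepsilon)}},\qquad\sigma_{\rm col}=\frac{\sqrt{\alpha\eta}}{(3n)^{1/4}}.$$

If $\alpha^*=\infty$, any desired value of $\alpha$ may be used. The algorithm needs neither samples nor the temporal correlation of the errors.

**Theorem 5.1.** *Suppose $0<\alpha^*<\infty$, and let $K$ be the returned gain.*

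*(a) For each $\sigma\le\sigma_{\rm const}$, the gain stabilizes (1) under a constant error $\mu\sim\mathcal N(0,\sigma^2I)$ with probability at least $1-\varepsilon$.*

*(b) For every colored noise, $\sigma_1(K)\ge\sigma_{\rm col}$.*

*(c) Under Assumption W,*

$$\sigma_1(K)\ \ge\ \frac{\eta^2\sqrt w}{8\,n^{1/4}}\ \sup_{\mathcal K}\sigma_{(1+\eta)^3}(\mathcal K),$$

*where the supremum is over LTI controllers of every finite order.*

*Proof.* Parts (a) and (b) follow from Corollary 3.4 and Theorem 4.1(a).

For (c), suppose $0<\sigma<\sigma_{(1+\eta)^3}(\mathcal K)$. Theorem 4.1(b) does not involve the closed-loop dimension. Applied to the loop formed with $\mathcal K$, it gives

$$(1+\eta)\,\rho_{\rm ms}\Big(\frac{w\eta^3\sigma^2}{16}\Big)\le\frac{1+\eta/2}{1+\eta}\le1-\frac\eta4. \tag{8}$$

Hence $\alpha^*\ge w\eta^3\sigma^2/16$. Combine this with (b), $\alpha\ge\alpha^*/2$ and $4\sqrt2\cdot3^{1/4}<8$. ∎

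## 6. Computational optimality

Fix a rational $\eta\in(0,1]$ and a colored noise that satisfies Assumption W with rational $w$. Let $r=\mathbb E[\gamma_{t+1,i}\gamma_{ti}]$ be its lag-one correlation. For an approximation ratio $\phi(n)$, consider the following problem.

> **Design($\phi$).** The input is a system (1) with rational entries and a rational $\sigma>0$. It is promised that some static gain $K_0$ with entries in $[-1,1]$ has $\sigma_{(1+\eta)^3}(K_0)>\sigma$. Find a rational static gain $K$ with $\sigma_1(K)\ge\sigma/\phi(n)$.

The bound on $K_0$ serves only to control bit complexity. Any other given bound reduces to this one by rescaling the inputs.

**Theorem 6.1.**

*(a) Design($\phi$) is solvable in polynomial time for $\phi(n)=4(3n)^{1/4}/(\eta^2\sqrt w)$.*

*(b) If $r\ne0$ and $0<\delta<1/4$, then Design($n^{1/4-\delta}$) is not solvable in polynomial time unless P = NP.*

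*Proof of (a).* Set $\alpha=w\eta^3\sigma^2/16$, and consider the conditions

$$\Sigma\succ0,\qquad\Sigma\succ\sum_{i=0}^pc_i(A_i\Sigma+B_iL)\Sigma^{-1}(A_i\Sigma+B_iL)^\top. \tag{9}$$

By Schur complements, they form a rational linear matrix inequality in $(\Sigma,L)$. Any solution gives a gain $K=L\Sigma^{-1}$ with the required margin, by Lemma 2.1 and Theorem 4.1(a).

For the promised gain $K_0$, let $\mathcal T=I-(1+\eta)\mathcal L_\alpha^*$. By (8), every eigenvalue of $\mathcal T$ has modulus at least $\eta/4$. The operator acts in dimension $q\le n^2$, so

$$\|\mathcal T^{-1}\|\le\frac{\|\mathcal T\|^{q-1}}{|\det\mathcal T|}\le\|\mathcal T\|^{q-1}(4/\eta)^q\le2^{\rm poly},$$

where poly denotes a polynomial in the input length.

Thus $\Sigma=\mathcal T^{-1}(I)\succeq I$ and $L=K_0\Sigma$ have norms at most $2^{\rm poly}$ and satisfy (9) with slack $I$. Near this point, both sides of (9) are Lipschitz with constant $2^{\rm poly}$. The feasible set therefore contains a ball of radius $2^{-\rm poly}$ within distance $2^{\rm poly}$ of the origin. The ellipsoid method finds a feasible point in polynomial time [16]. ∎

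### 6.1 The reduction

We reduce from positive one-in-three satisfiability, which is NP-complete [13, problem LO4]. An instance consists of $\ell$ variables and a list of triples. It asks for $\kappa\in\{0,1\}^\ell$ whose entries sum to one on every triple.

Define affine forms $f_a(\kappa)=f_{a0}+\sum_jf_{aj}\kappa_j$ for $a=1,\dots,h$, and an involution $\pi$ of their indices, as follows.

- Each variable contributes the forms $\kappa_j$ and $1-\kappa_j$, which $\pi$ exchanges.
- Each triple $\{i,j,k\}$ contributes the form $\kappa_i+\kappa_j+\kappa_k-1$, which $\pi$ fixes.

For real $\kappa$, put

$$e(\kappa)=\max_a|f_a(\kappa)f_{\pi(a)}(\kappa)|^{1/2}.$$

A satisfying assignment has $e(\kappa)=0$. Conversely, if $e(\kappa)<1/4$, each $\kappa_j$ is within $1/8$ of $0$ or $1$, and each triple sum is within $1/4$ of $1$. Rounding then gives a satisfying assignment.

Let $d\ge2h^2$. The system has state $(z,y)\in\mathbb R^d\times\mathbb R^h$, inputs $u^1,\dots,u^\ell\in\mathbb R^d$, and zero nominal matrices. Arrange its $dh$ noise coordinates in a matrix $\Gamma_t\in\mathbb R^{d\times h}$ with columns $\gamma_t^a$. At unit amplitude the dynamics are

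$$z_{t+1}=\Gamma_ty_t,\qquad y_{t+1,a}=(\gamma_t^{\pi(a)})^\top v_t^a,\qquad v_t^a=f_{a0}z_t+\sum_jf_{aj}u_t^j. \tag{10}$$

This has the form (1) with $n=d+h$. By homogeneity, $g(s)=s^2g(1)$, so $\sigma_\lambda(K)=(\lambda g(1))^{-1/2}$.

**Lemma 6.2.** *If $\kappa$ is a satisfying assignment, the gain $u^j=\kappa_jz$ has $g(1)\le2h\sqrt d$.*

*Proof.* Define $J$ by $(Jy)_a=f_a(\kappa)y_{\pi(a)}$. Then $J^2=0$ and $\|J\|\le1$. Since $y_{t+1}=J\Gamma_t^\top z_t$, we have $Jy_t=0$ for $t\ge1$. Consequently

$$y_{t+2}=J(\Gamma_{t+1}^\top\Gamma_t-rdI)\,y_t\qquad(t\ge1).$$

Each entry of $\Gamma_{t+1}^\top\Gamma_t-rdI$ is a sum of $d$ independent centered terms of variance at most $2$. The pair $(y_t,y_{t+1})$ is therefore mapped to $(y_{t+2},y_{t+3})$ by a matrix whose expected squared norm is at most $4h^2d$. Submultiplicativity, Jensen's inequality and $z_{t+1}=\Gamma_ty_t$ give $g(1)^2\le4h^2d$. ∎

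Now consider an arbitrary static gain $u^j=K_jz+K_j'y$. Let $\Pi$ be the orthogonal projector onto the vectors orthogonal to the ranges of all $K_j'$. Then $\operatorname{rank}(I-\Pi)\le\ell h\le h^2$, so $\operatorname{tr}\Pi\ge d/2$. Define

$$\kappa_j=\operatorname{tr}(\Pi K_j)/\operatorname{tr}\Pi. \tag{11}$$

**Lemma 6.3.** *Every static gain satisfies*

$$g(1)\ge\frac{w|r|d}{250h^2}\,e(\kappa),$$

*where $\kappa$ is given by (11).*

*Proof.* We may assume $r\neq0$ and $e(\kappa)>0$. Put $L_a=\Pi(f_{a0}I+\sum_jf_{aj}K_j)$. Then

$$\operatorname{tr}L_a=f_a(\kappa)\operatorname{tr}\Pi,\qquad\Pi v_{t+1}^a=L_a\Gamma_ty_t .$$

Fix $a$ with $f_a(\kappa)\ne0$, write $b=\pi(a)$, and suppose $y_{t,b}\ne0$ almost surely. Abbreviate $v=v_{t+1}^a$ and $\gamma=\gamma_{t+1}^b$. The row vector

$$\Delta=\gamma^\top L_a\Gamma_t-r\operatorname{tr}(L_a)e_b^\top$$

is centered. Its $b$th entry has variance $\|L_a\|_F^2+r^2\operatorname{tr}(L_a^2)\le2\|L_a\|_F^2$, and its other entries have variance $\|L_a\|_F^2$. From (10),

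$$y_{t+2,a}=r\operatorname{tr}(L_a)\,y_{t,b}+\Delta y_t+\gamma^\top(I-\Pi)v. \tag{12}$$

We bound the last two terms by multiples of $|y_{t+2,a}|$. Define

$$T_1=\frac{\sqrt w\,|v|}{|y_{t+2,a}|},\quad T_2=\frac{\sqrt w\,\|L_a\|_F|y_t|}{|\Pi v|},\quad T_3=\frac{|\Delta|}{\|L_a\|_F},\quad T_4=|(I-\Pi)\gamma|.$$

Condition on the whole process $\xi$ and on the white noise before time $t$. Then $y_t$ is fixed, and $\Gamma_ty_t$ is Gaussian with covariance $w|y_t|^2I$. Thus $\Pi v\ne0$ almost surely, and Lemma 2.4(a) gives $\mathbb E\log(1+T_2)\le2$.

Conditioning also on the white noise at time $t$ fixes $v$. Then $y_{t+2,a}=\gamma^\top v$ is Gaussian with variance $w|v|^2$. It is nonzero almost surely, and $\mathbb E\log(1+T_1)\le2$.

Finally, $\mathbb ET_3^2\le2h$ and $\mathbb ET_4^2\le h^2$. Since $h\ge2$,

$$\sum_{k=1}^4\mathbb E\log(1+T_k)\le4+2\log(1+h)\le\log(125h^2).$$

Equation (12) implies

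$$|r\operatorname{tr}L_a|\,|y_{t,b}|\le\Big(1+\frac{T_1T_2T_3}w+\frac{T_1T_4}{\sqrt w}\Big)|y_{t+2,a}|\le\frac{|y_{t+2,a}|}w\prod_{k=1}^4(1+T_k).$$

Taking logarithms and expectations, we obtain

$$\mathbb E\log|y_{t+2,a}|\ge\mathbb E\log|y_{t,\pi(a)}|+\log\frac{w|r|d\,|f_a(\kappa)|}{250h^2}. \tag{13}$$

Choose $a$ attaining $e(\kappa)$, and start from $z_0=0$ with $y_0$ the $a$th unit vector. Apply (13) alternately to $\pi(a)$ and $a$. By induction,

$$\mathbb E\log|y_{4k,a}|^2\ge4k\log\frac{w|r|d\,e(\kappa)}{250h^2}.$$

Since $\|\Phi_{4k}\|\ge|y_{4k,a}|$, the claim follows. ∎

*Proof of Theorem 6.1(b).* Choose a fourth power $d\ge2h^2$, of size polynomial in $h$, such that

$$d^{2\delta}>\frac{5\cdot10^4\,h^4}{w|r|}.$$

Set $\sigma=1/(5hd^{1/4})$. If the instance is satisfiable, Lemma 6.2 and $(1+\eta)^3\le8$ show that (10) meets the promise. Any valid output then satisfies

$$g(1)\le\frac{n^{1/2-2\delta}}{\sigma^2}\le50h^2d^{1-2\delta}<\frac{w|r|d}{1000h^2}.$$

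By Lemma 6.3, $e(\kappa)<1/4$. The vector (11) is computable in polynomial time, and rounding it gives a satisfying assignment.

Given a polynomial-time design algorithm, we can therefore run it up to its time bound, decode its output, and check the assignment. This succeeds exactly when the instance is satisfiable. ∎

## 7. Conclusion and future work

A multiplicative-noise design is safe against constant Gaussian errors of arbitrary covariance once the variance is inflated by $(1+o(1))\sqrt n/\eta$, and this is sharp. Under Assumption W and a fixed slack in the decay rate, the same design approximates the best LTI noise margin within $O(n^{1/4})$. When the lag-one correlation is nonzero, no polynomial-time method returning a static gain has a better exponent unless P = NP.

Several questions remain open. The dependence on $\eta$ and $w$ in Theorem 5.1(c) has not been optimized. The hardness proof does not cover algorithms that return dynamic controllers. Frequentist guarantees, in which the gain depends on the realized estimation error, require a separate analysis.
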